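# Sharp duality gap bounds for mixed integer fourth-order polynomial minimization problems with fixed cost terms

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin and Gao proved that a mixed-integer fourth-order problem with fixed costs has no duality gap if its canonical dual has a critical point with a positive definite matrix. We bound the gap without any such hypothesis, and we allow any number of fourth-order terms with indefinite matrices. In Nesterov's relative scale, the canonical dual always has ratio $1/(2\pi)$, and it has ratio $16/25$ on the decoupled problems of Jin and Gao. For a fixed number of fourth-order terms, a piecewise canonical dual has ratio $2/\pi-\varepsilon$, with a number of pieces bounded independently of the dimension and the data. Examples show that all three constants are best possible.

**Keywords** Canonical duality theory · Mixed-integer programming · Fixed costs · Duality gap · Randomized rounding

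**Mathematics Subject Classification** 90C11, 90C22, 90C26, 49N15

## 1 Introduction

We study the problem

$$(\mathcal P):\quad P^*=\min_{(x,v)\in\chi_v}\Big\{P(x,v)=\tfrac12x^TAx-c^Tx-f^Tv+\tfrac12\sum_{k=1}^m\big(\tfrac12x^TB_kx-\alpha_k\big)^2\Big\},$$

where $A,B_1,\dots,B_m$ are symmetric $n\times n$ matrices, $c,f\in\mathbb R^n$, $\alpha\in\mathbb R^m$, and

$$\chi_v=\{(x,v)\in\mathbb R^n\times\{0,1\}^n\mid -v\le x\le v\}.$$

Let $(\mathcal P_b)$ denote the case $m=1$, $B=B_1\succeq0$, $\alpha>0$.

Jin and Gao [1] studied $(\mathcal P_b)$, extending work on fixed cost quadratic programs [2]. Their main theorem [1, Theorem 3] says that the canonical dual value $D$ equals $P^*$ if the dual function has a feasible critical point whose associated matrix is positive definite. Zălinescu [3] gave criteria of this kind for general quadratic programs, including the semidefinite case. Such criteria give no upper bound on $P^*-D$ when their hypothesis fails, and the gap can be positive already for $n=1$ (Example 1).

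We measure the gap in Nesterov's scale. Let $U$ be the maximum of the relaxed objective, defined in Section 2. A lower bound $D'\le P^*$ *has ratio* $\gamma$ if

$$P^*\le\gamma D'+(1-\gamma)U,\qquad\text{that is,}\qquad P^*-D'\le(1-\gamma)(U-D').\tag{1}$$

Ratio $1$ means zero gap. When there are no fourth-order terms and no fixed costs, Nesterov [4] and Ye [5] proved that $D$ has ratio $2/\pi$. For general quartic and discrete polynomial problems, the guarantees of Luo and Zhang [6] and of He, Li and Zhang [7] deteriorate with the dimension. We know of no earlier dimension-free gap bound for $(\mathcal P_b)$.

We prove the following results, none of which assumes a critical point.

1. For every instance of $(\mathcal P)$, $D$ has ratio $1/(2\pi)$, and this is sharp. On $(\mathcal P_b)$ it has ratio $32/(25\pi)$ (Theorem 5).
2. The set $\chi_v$ can be covered by at most $N(m,\varepsilon)$ cells so that the least of their canonical dual values has ratio $2/\pi-\varepsilon$ (Theorem 7). Thus $(\mathcal P_b)$ admits, up to $\varepsilon$, the same guarantee as a box-constrained quadratic program. The constant $2/\pi$ is sharp, and the dual of [1] alone does not attain it.
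3. For every decoupled instance of $(\mathcal P_b)$, $D$ has ratio $16/25$, and this is sharp (Theorem 8).

Several tools come from earlier work. Splitting a rounded variable into its linear Gaussian part and a remainder is Rietz's method, and the spherical configuration in Section 7 goes back to Grothendieck; see [8] for both. Reducing global correlation before rounding is due to [9,10], who condition in a semidefinite hierarchy; see [11] for a faster version. Disjunctions along eigenvectors of $X-xx^T$ appear in [12,13]. We bound the depth of such a branching by an energy increment argument, in the spirit of [14].

Section 2 constructs the dual problems, and Section 3 characterizes zero gap. Sections 4 and 5 prove the main bounds. Section 6 treats decoupled problems, Section 7 gives the extremal examples, and Section 8 concludes.

## 2 Canonical dual problem

Throughout, $\rho=2/\pi$, $e$ is the all-ones vector, and $A\bullet X=\operatorname{tr}(AX)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_{\max}=\max_{\chi_v}P$. Put

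$$K=\{Y=(x,X,v)\mid X\succeq xx^T,\ X_{ii}\le v_i\le1\text{ for all }i\},\qquad s_k(Y)=\tfrac12B_k\bullet X,$$

$$\ell(Y)=\tfrac12A\bullet X-c^Tx-f^Tv,\qquad F(Y)=\ell(Y)+\tfrac12|s(Y)-\alpha|^2,\qquad U=\max_KF.$$

The set $K$ is compact and convex, and $F$ is convex. For $(x,v)\in\chi_v$, the point $[x,v]=(x,xx^T,v)$ lies in $K$, and $F([x,v])=P(x,v)$.

A *cell* $C$ is a subset of $\chi_v$ specified by fixed values $v_i=\hat v_i\in\{0,1\}$ for $i\in\mathcal I$, together with *slabs* $(z_j^Tx-\tau_j)^2\le h_j^2$, $j=1,\dots,r$. Let $K_C$ be the set of $Y\in K$ that have these fixed values and satisfy

$$z_j^TXz_j-2\tau_jz_j^Tx+\tau_j^2\le h_j^2,\qquad j=1,\dots,r.\tag{2}$$

For $\varsigma\in\mathbb R^m$, $\sigma\in\mathbb R^n_+$ and $\mu\in\mathbb R^r_+$, define

$$G=A+\sum_k\varsigma_kB_k+2\operatorname{Diag}(\sigma)+2\sum_j\mu_jz_jz_j^T,\qquad c_\mu=c+2\sum_j\mu_j\tau_jz_j.$$

These multipliers are *dual feasible* if $G\succeq0$ and $c_\mu$ is in the range of $G$. With $G^+$ the Moore–Penrose inverse, the canonical dual function of $C$ is

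$$\Pi_C=-\tfrac12c_\mu^TG^+c_\mu-\sum_{i\notin\mathcal I}(f_i+\sigma_i)^+-\sum_{i\in\mathcal I}(f_i+\sigma_i)\hat v_i+\sum_j\mu_j(\tau_j^2-h_j^2)-\tfrac12|\varsigma|^2-\alpha^T\varsigma.$$

Let $D_C$ be its supremum over the dual feasible set. For the trivial cell, with $\mathcal I=\emptyset$ and $r=0$, we write $\Pi$ and $D$.

**Lemma 1.** *The function $\Pi_C$ is concave and $D_C=\min_{K_C}F$, where $\min\emptyset=+\infty$. The supremum $D$ is attained, with $\bar\varsigma=s(\bar Y)-\alpha$ for any minimizer $\bar Y$ of $F$ on $K$.*

*Proof.* Let $\Omega$ be the closed convex set defined by $X\succeq xx^T$, $0\le v\le e$ and the fixed values. Write the affine constraints $X_{ii}\le v_i$ and (2) as $\Gamma(Y)\le0$, and set

$$\phi(u,w)=\inf\{\ell(Y)+\tfrac12|s(Y)-\alpha+u|^2\mid Y\in\Omega,\ \Gamma(Y)+w\le0\}.$$

This function is convex. It is proper and lower semicontinuous, because the admissible $Y$ stay in a compact set when $w$ is bounded. For $\sigma,\mu\ge0$ its conjugate satisfies

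$$-\phi^*(\varsigma,\sigma,\mu)=\inf_{Y\in\Omega}\{\ell(Y)+\varsigma^T(s(Y)-\alpha)+(\sigma,\mu)^T\Gamma(Y)\}-\tfrac12|\varsigma|^2.$$

Minimizing over $X$, $x$ and $v$ shows that $-\phi^*=\Pi_C$ at dual feasible points. At all other points $-\phi^*=-\infty$. The Fenchel–Moreau theorem gives $D_C=\phi(0)$.

For the trivial cell, $\Gamma([0,e])<0$. Hence $\phi$ is finite near $0$ and has a subgradient there, which maximizes $\Pi$. Its first component is $s(\bar Y)-\alpha$, because $\phi(u,0)\le\ell(\bar Y)+\frac12|s(\bar Y)-\alpha+u|^2$ with equality at $u=0$. ∎

For $(\mathcal P_b)$, $\Pi$ is the function $\varPi^g$ of [1]. That paper also imposes $\varsigma\ge-\alpha$, $G\succ0$ and $f_i+\sigma_i\ne0$, but these conditions do not change the supremum. The first holds at the maximizer by Lemma 1. The other two hold after adding $te$ to $\sigma$ for small $t>0$, which lowers $\Pi$ by at most $nt$.

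For a finite cover $\mathcal C$ of $\chi_v$ by cells, the *piecewise dual value* is $D_{\mathcal C}=\min_{C\in\mathcal C}D_C$. Lemma 1 gives

$$D\le D_{\mathcal C}\le P^*.\tag{3}$$

## 3 Global Optimality Criteria

The following is the usual Lagrangian saddle point criterion (compare [3, Proposition 9]). We include it to show how the theorem of [1] fits into our setting.

**Theorem 2.** *Let $(\varsigma,\sigma)$ be dual feasible and $(x,v)\in\chi_v$. Then $P(x,v)=\Pi(\varsigma,\sigma)$ if and only if, for all $k$ and $i$,*

$$Gx=c,\quad \varsigma_k=\tfrac12x^TB_kx-\alpha_k,\quad \sigma_i(v_i-x_i^2)=0,\quad (f_i+\sigma_i)v_i=(f_i+\sigma_i)^+.\tag{4}$$

*In that case $(x,v)$ is a global minimizer. For any maximizer $(\varsigma,\sigma)$ of $\Pi$, we have $P^*=D$ if and only if (4) has a solution in $\chi_v$.*

*Proof.* Put $\bar x=G^+c$. Completing squares gives

$$\begin{aligned}P-\Pi={}&\tfrac12(x-\bar x)^TG(x-\bar x)+\tfrac12|s([x,v])-\alpha-\varsigma|^2\\&+\sum_i\sigma_i(v_i-x_i^2)+\sum_i\big((f_i+\sigma_i)^+-(f_i+\sigma_i)v_i\big).\end{aligned}$$

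Every term is nonnegative, and all of them vanish exactly when (4) holds. The remaining assertions follow because $P^*$ is attained. ∎

A critical point as in [1, Theorem 3] satisfies the first two equations of (4). It also satisfies $x_i^2=v_i\in\{0,1\}$ and $f_i+\sigma_i=(2v_i-1)(\sigma_2)_i$ for a further multiplier $\sigma_2>0$. So it satisfies (4), and then (3) holds with equality. We now turn to arbitrary instances.

## 4 Duality Gap Bounds

We first construct a rounding that retains the fraction $\rho$ of a relaxed solution while respecting the fixed costs. Below, $g$ is a standard normal variable.

**Lemma 3.** *Let $a\in\mathbb R$, $b\ge0$, $a^2+b^2\le1$ and $p=1-\rho+\rho(a^2+b^2)$. There is a random monotone function $H:\mathbb R\to[-1,1]$, drawn from a finite list independently of $g$, with total variation at most $20b$, such that*

$$\mathbb E H(g)=\sqrt\rho\,a,\qquad \mathbb E\,gH(g)=\sqrt\rho\,b,\qquad \Pr\{H(g)\ne0\}\le p.$$

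*Proof.* If $b\le1/10$, then $\sqrt\rho|a|+b\le\rho a^2+\frac14+\frac1{10}\le p$. Take $H(t)=(\sqrt\rho\,a+b\operatorname{sign}t)/p$ with probability $p$, and $H=0$ otherwise.

Now let $b>1/10$. Consider the monotone functions $h:\mathbb R\to\{-1,0,1\}$ with $\Pr\{h(g)\ne0\}=p$. Their variation is at most $2\le20b$. Each is described by an orientation and two thresholds in $[-\infty,\infty]$, so the vectors $(\mathbb Eh(g),\mathbb E\,gh(g))$ form a compact set. We must show that its convex hull contains $\sqrt\rho\,(a,b)$. This vector has length $\sqrt{\rho-q}$, where $q=1-p$.

Take a unit vector $(\kappa_0,\kappa_1)$ and put $\zeta=\kappa_0+\kappa_1g$. If $\kappa_1\ne0$, choose $\lambda\ge0$ with $\Pr\{|\zeta|\ge\lambda\}=p$, and let $h=\operatorname{sign}(\zeta)\mathbf 1_{\{|\zeta|\ge\lambda\}}$. If $\kappa_1=0$, put $\lambda=1$, and let $h$ equal $\kappa_0$ on an unbounded interval of probability $p$ and $0$ elsewhere. In both cases $\mathbb E\,\zeta h=\mathbb E\max(|\zeta|,\lambda)-\lambda q$. By the separation theorem it suffices to prove

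$$\mathbb E\max(|\zeta|,\lambda)\ge\lambda q+\sqrt{\rho-q}.\tag{5}$$

(a) Suppose $\lambda\le3/5$. Since $3/5<1/(2\sqrt\rho)$, the right side of (5) is at most $\sqrt\rho$. The function $t\mapsto\mathbb E|\sqrt t+\kappa_1g|$ is concave, as its derivative $\Pr\{|\kappa_1g|\le\sqrt t\}/(2\sqrt t)$ decreases. If $g'$ is an independent copy of $g$, Jensen's inequality applied to $t=\kappa_0^2g'^2$ gives

$$\mathbb E|\zeta|\ge\mathbb E|\kappa_0g'+\kappa_1g|=\sqrt\rho.$$

(b) Suppose $\lambda\ge3/5$. The polynomial $\psi(t)=1+t^2/4-(t^2-4)^2/27$ increases on $[0,2]$, and

$$t-\psi(t)=(t-2)^2\Big(\frac{(t+2)^2}{27}-\frac14\Big)\ge0\qquad\text{for }t\ge3/5.$$

Hence $\max(t,\lambda)\ge\psi(t)$ for all $t\ge0$. Since $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$, we have $\mathbb E\psi(|\zeta|)\ge\frac54-\frac{11}{27}>\frac56$. So the left side of (5) is at least $\lambda'=\max(\lambda,5/6)$. The right side is at most $\lambda'\rho+1/(4\lambda')$. This is at most $\lambda'$, because $1-\rho>9/25$. ∎

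Given $Y=(x,X,v)\in K$, we define its *rounding* $(\tilde x,\tilde v)\in\chi_v$ in three steps.

1. Write $X-xx^T=WW^T$, where $W$ has rows $w_i^T$, and put $b_i=|w_i|$. Let $\xi$ be a standard normal vector. Put $g_i=w_i^T\xi/b_i$, or $g_i=\xi_1$ if $b_i=0$.
2. Draw $H_i$ from Lemma 3 with $(a,b)=(x_i,b_i)$, independently of each other and of $\xi$. If $v_i=0$, replace $H_i$ by $0$. If $v_i=1$, replace $H_i$ by its pointwise mean. Put $y_i=H_i(g_i)$. The replacements preserve the two moment equations and the variation bound. In all cases, using Jensen's inequality when $v_i=1$,
$$\mathbb Ey_i^2\le1-\rho+\rho X_{ii},\qquad\Pr\{y_i\ne0\}\le1-\rho+\rho v_i.\tag{6}$$
3. Put $\tilde v_i=1$ if $y_i\ne0$. Otherwise choose $\tilde v_i\in\{0,1\}$ at random so that $\mathbb E\tilde v_i=1-\rho+\rho v_i$. Put $\tilde x=\pm y$, with one independent sign of mean $\sqrt\rho$.

**Lemma 4.** *The rounding satisfies $\mathbb E[\tilde x,\tilde v]=\rho Y+(1-\rho)Y'$ for some $Y'\in K$.*

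*Proof.* Lemma 3 gives $\mathbb Ey=\sqrt\rho\,x$ and $\mathbb E\,y\xi^T=\sqrt\rho\,W$. Hence $R=\mathbb E\,yy^T-\rho X$ is the second moment matrix of $y-\sqrt\rho\,(x+W\xi)$, and so $R\succeq0$. By (6), $R_{ii}\le1-\rho$. Since $\mathbb E\tilde x=\rho x$, we may take $Y'=(0,R/(1-\rho),e)$. ∎

The fourth-order terms may have large variance under this rounding. In the next theorem we control them by shrinking the rounded point.

**Theorem 5.** *Every instance of $(\mathcal P)$ satisfies*

$$D\le P^*\le\frac1{2\pi}D+\Big(1-\frac1{2\pi}\Big)U.$$

*For $(\mathcal P_b)$, the constant $1/(2\pi)$ can be replaced by $32/(25\pi)$. Both statements hold with $P_{\max}$ in place of $U$ if the constants are changed to $(4-\pi)/8$ and $8(4-\pi)/25$, respectively.*

*Proof.* Let $\bar Y$ minimize $F$ on $K$. Suppose that $M\ge P_{\max}$, $0<\lambda<1$, and some random feasible point $Z=[x,v]$ satisfies

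$$\mathbb EZ=\lambda\bar Y+(1-\lambda)Y',\qquad Y'\in K,\quad F(Y')\le M.\tag{7}$$

Put $\beta=M-P^*\ge0$. Write $M-F=L-t^2$, where $t=|s|/\sqrt2$ and $L$ is affine.

For $\theta\in[0,1]$, the point $\theta Z+(1-\theta)[0,v]$ lies on the segment between the feasible points $[\pm\sqrt\theta\,x,v]$. The function $F$ is affine on this segment, so it is at least $P^*$ there. Also $L([0,v])=M-P(0,v)\ge0$ and $F(Z)\le M$. Therefore

$$\theta L(Z)-\theta^2t(Z)^2\le\beta,\qquad t(Z)^2\le L(Z).\tag{8}$$

(a) Taking $\theta=1/2$ in (8) gives $L(Z)\le4\beta$. Since $L(\bar Y)\ge M-D$ and $L(Y')\ge0$, taking expectations gives

$$\beta\ge\tfrac14\lambda(M-D).$$

(b) For $(\mathcal P_b)$, the function $t$ is linear on $K$. We claim that $L-\frac32\sqrt\beta\,t\le\beta$ at $Z$. If $t\le\sqrt\beta$, this follows from (8) with $\theta=1$. Otherwise $\sqrt\beta<t\le2\sqrt\beta$ by (a) and (8), and $\theta=\sqrt\beta/t$ gives $L\le2\sqrt\beta\,t\le\beta+\frac32\sqrt\beta\,t$. On the other hand, everywhere on $K$,

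$$L-\tfrac32\sqrt\beta\,t=M-F+t^2-\tfrac32\sqrt\beta\,t\ge M-F-\tfrac9{16}\beta.$$

Take expectations in the claim, and apply this inequality at $\bar Y$ and $Y'$. We obtain

$$\beta\ge\tfrac{16}{25}\lambda(M-D).$$

By Lemma 4, (7) holds with $M=U$ and $\lambda=\rho$. This proves the first two statements.

For the last statement, let $\mathcal M$ be the convex hull of the feasible points $[x,v]$. It is compact, and $F\le P_{\max}$ on it. Starting from $Y_0=\bar Y$, Lemma 4 gives $Y_j\in K$ with $Z_j=\rho Y_j+(1-\rho)Y_{j+1}\in\mathcal M$. With $\kappa=\pi/2-1\in(0,1)$, iteration yields $\bar Y=(1+\kappa)\sum_{j\ge0}(-\kappa)^jZ_j$. The points

$$Z^+=(1-\kappa^2)\sum_{j\ge0}\kappa^{2j}Z_{2j},\qquad Z^-=(1-\kappa^2)\sum_{j\ge0}\kappa^{2j}Z_{2j+1}$$

lie in $\mathcal M$ and satisfy $Z^+=(1-\kappa)\bar Y+\kappa Z^-$. So (7) holds with $M=P_{\max}$ and $\lambda=2-\pi/2$. ∎

## 5 Optimal Piecewise Dual Problem

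We now remove the loss caused by shrinking. The next lemma identifies relaxed points whose rounding has small variance. We use two standard inequalities [15, Theorems 3.1 and 3.20].

- *Efron–Stein:* the variance of a function of independent inputs is at most the sum of its expected variances in the individual inputs.
- *Gaussian Poincaré:* an $L$-Lipschitz function of a standard normal vector has variance at most $L^2$.

**Lemma 6.** *Let $d_i>0$, $\sum_id_i=1$, $J=\operatorname{Diag}(\sqrt{d_i})$ and $0<\delta\le1$. Suppose that $Y\in K$ satisfies $\|J(X-xx^T)J\|\le\delta$, and that $v_i\in\{0,1\}$ whenever $d_i>\delta$. Then for every symmetric $B$ with $\|J^{-1}BJ^{-1}\|\le1$, the rounding of $Y$ satisfies*

$$\operatorname{Var}(\tilde x^TB\tilde x)\le4000\,\delta^{1/3}.$$

*Proof.* Put $\varphi(y)=y^TBy$, so that $\tilde x^TB\tilde x=\varphi(y)$. For $y,y'\in[-1,1]^n$ we have $|Jy|\le1$, and hence

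$$|J^{-1}By|\le1,\qquad|\varphi(y)-\varphi(y')|\le2|J(y-y')|.\tag{9}$$

We apply the Efron–Stein inequality to the inputs $H_1,\dots,H_n,\xi$.

(a) If $d_i>\delta$, then $H_i$ is deterministic and contributes nothing. For any other $i$, setting $y_i$ to zero changes $\varphi$ by $2y_i(By)_i-B_{ii}y_i^2$, and the result does not depend on $H_i$. Since $|B_{ii}|\le d_i$, (9) shows that these inputs contribute at most

$$\mathbb E\sum_{d_i\le\delta}\big(8(By)_i^2+2d_i^2\big)\le10\delta.$$

(b) Fix all the $H_i$. For $\tau>0$ put $\hat H_i(t)=\tau^{-1}\int_0^\tau H_i(t+u)\,du$ and $\hat y_i=\hat H_i(g_i)$. By the variation bound, $\hat H_i$ is $(20b_i/\tau)$-Lipschitz and $\int_{\mathbb R}|H_i-\hat H_i|\le10\tau$. Therefore $\mathbb E(y_i-\hat y_i)^2\le20\tau/\sqrt{2\pi}\le8\tau$, and (9) gives $\mathbb E(\varphi(y)-\varphi(\hat y))^2\le32\tau$.

Since $\|JW\|\le\sqrt\delta$, the map $\xi\mapsto\varphi(\hat y)$ is $(40\sqrt\delta/\tau)$-Lipschitz. By the Poincaré inequality, the variance of $\varphi(y)$ in $\xi$ is at most $64\tau+3200\delta/\tau^2$. Take $\tau=\delta^{1/3}$ and add the contribution from (a). ∎

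**Theorem 7.** *Let $0<\varepsilon<1/2$. For every instance of $(\mathcal P)$ there are a cover $\mathcal C$ of $\chi_v$ by cells and a random point $(\tilde x,\tilde v)\in\chi_v$ such that*

$$D\le D_{\mathcal C}\le P^*\le\mathbb EP(\tilde x,\tilde v)\le\Big(\frac2\pi-\varepsilon\Big)D_{\mathcal C}+\Big(1-\frac2\pi+\varepsilon\Big)U.$$

*The cover has at most $N(m,\varepsilon)=2^{(m/\varepsilon)^{O(1)}}$ cells, each with at most $(m/\varepsilon)^{O(1)}$ slabs. The implied constants are absolute. The cover, and the relaxed point whose rounding is $(\tilde x,\tilde v)$, are found by solving at most $N(m,\varepsilon)$ convex semidefinite problems of order at most $n+1$.*

*Proof.* (a) *Choice of weights.* Let $\bar Y$ minimize $F$ on $K$. Then

$$F(Y)-D=\langle\nabla F(\bar Y),Y-\bar Y\rangle+\sum_{k=1}^m\tfrac12\big(s_k(Y)-s_k(\bar Y)\big)^2.$$

The $m+1$ terms on the right are nonnegative on $K$. Let $\Delta$ be the sum of their maxima, which is obtained from $2m+1$ linear semidefinite programs. We have

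$$U-D\le\Delta\le(m+1)(U-D).\tag{10}$$

If $\Delta=0$, then $F$ is constant on $K$ and the trivial cell suffices. Assume $\Delta>0$.

On $K$, $B_k\bullet X$ ranges over an interval of length at most $4\sqrt{2\Delta}<6\sqrt\Delta$. The projection of $K$ to $X$ is $\{X\succeq0,\ X_{ii}\le1\}$. By semidefinite duality there are diagonal matrices $\Lambda_k^\pm\succeq0$ with

$$\Lambda_k^\pm\succeq\pm B_k,\qquad\operatorname{tr}\Lambda_k^\pm=\max_K(\pm B_k\bullet X).$$

The sum of these $2m$ matrices has trace less than $\omega=6m\sqrt\Delta$. After adding a positive multiple of the identity, it equals $\omega J^2$ with $J$ as in Lemma 6. Then $\|J^{-1}B_kJ^{-1}\|\le\omega$ for all $k$.

(b) *Construction of the cover.* Put $\delta=(10^{-6}\varepsilon/m^4)^3$ and

$$S(Y)=\|JXJ\|_F^2+|Jx|^2,\qquad\Phi=F+\delta\Delta S.$$

On $K$ we have $\operatorname{tr}(JXJ)\le1$. Hence $0\le S\le2$ and $D\le\Phi\le D+3\Delta$.

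Let $\mathcal I=\{i\mid d_i>\delta\}$, so that $|\mathcal I|\le1/\delta$. Start with the $2^{|\mathcal I|}$ cells obtained by fixing $v_i$ for $i\in\mathcal I$. Discard any cell $C$ with $K_C=\emptyset$, since it contains no feasible point. Otherwise let $Y_C=(x,X,v)$ minimize $\Phi$ on $K_C$.

If $\|J(X-xx^T)J\|\le\delta$, put $C$ in $\mathcal C$. If not, let $u$ be a unit top eigenvector of this matrix and put $z=Ju$. The linear form given by $z$ maps the cube into $[-1,1]$. Cover this interval by $\lceil2/\sqrt\delta\rceil$ intervals of half-length $\sqrt\delta/2$. For each centre $\tau$, create a child of $C$ by adding the slab $(z^Tx-\tau)^2\le\delta/4$. The children cover $C$, and we process them in the same way.

(c) *Size of the cover.* Let $C'$ be a child of $C$ with $K_{C'}\ne\emptyset$. The quantity $z^TXz-(z^Tx)^2$ exceeds $\delta$ at $Y_C$. By (2), it is at most $\delta/4$ at $Y_{C'}$. Between any two points $Y,Y'\in K$, it changes by at most

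$$\|J(X-X')J\|_F+2|J(x-x')|\le\sqrt{5\,S(Y-Y')}.$$

Hence $S(Y_{C'}-Y_C)\ge9\delta^2/80>\delta^2/9$.

The function $F$ is convex, $S$ is a quadratic form, and $Y_C$ minimizes $\Phi$ on the convex set $K_C\supseteq K_{C'}$. First-order optimality therefore gives

$$\Phi(Y_{C'})\ge\Phi(Y_C)+\delta\Delta\,S(Y_{C'}-Y_C)\ge\Phi(Y_C)+\delta^3\Delta/9.$$

So a cell that is not discarded has at most $27/\delta^3$ slabs. At most $2^{1/\delta}(3/\sqrt\delta)^{27/\delta^3+2}$ cells are processed. This gives the stated bounds.

(d) *Rounding.* Choose $C\in\mathcal C$ with $D_C=D_{\mathcal C}$. By Lemma 1,

$$F(Y_C)\le\Phi(Y_C)\le D_{\mathcal C}+2\delta\Delta.$$

Let $(\tilde x,\tilde v)$ be the rounding of $Y_C$. Lemma 6 applies to each $B_k/\omega$. Together with Lemma 4 and the convexity of $F$, it gives

$$\begin{aligned}\mathbb EP(\tilde x,\tilde v)&=F(\mathbb E[\tilde x,\tilde v])+\tfrac18\sum_k\operatorname{Var}(\tilde x^TB_k\tilde x)\\&\le\rho F(Y_C)+(1-\rho)U+500\,m\omega^2\delta^{1/3}\\&\le\rho D_{\mathcal C}+(1-\rho)U+20000\,m^3\delta^{1/3}\Delta.\end{aligned}$$

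By (10), Theorem 5 and (3),

$$\Delta\le2m(U-D)\le4\pi m(U-P^*)\le4\pi m(U-D_{\mathcal C}).$$

With our choice of $\delta$, the error term is at most $\varepsilon(U-D_{\mathcal C})$. ∎

Example 2 shows that such covers cannot exceed the ratio $2/\pi$. There is also a barrier for arbitrary algorithms. Briët, Regev and Saket [16, Theorem 1.3] proved, in an equivalent form, that for $Q\succeq0$ it is NP-hard to approximate $\max_{x\in\{\pm1\}^n}x^TQx$ within any constant factor above $2/\pi$. With $A=-2Q$, $B=0$ and $c=f=0$, we have $U-P(x,v)=x^TQx$. So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method for $(\mathcal P_b)$ always finds a point of value at most $\gamma P^*+(1-\gamma)U$ with a constant $\gamma>2/\pi$.

## 6 Application to Decoupled Problem

For diagonal data, [1, Section 5] gives zero gap under sign conditions on the data. Without such conditions we have the following bound.

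**Theorem 8.** *If $A$ and $B$ are diagonal in $(\mathcal P_b)$, then*

$$P^*\le\tfrac{16}{25}D+\tfrac9{25}P_{\max},\qquad\text{that is,}\qquad P^*-D\le\tfrac9{16}(P_{\max}-P^*).$$

*Proof.* Put $\gamma=16/25$. For $a\in[0,1]$ let $p=1-\gamma+\gamma a$. We first find $\theta\in[0,1]$ and a random $a'\in[0,1]$ with $\mathbb Ea'\le a$ and $p\theta=\gamma a+(1-\gamma)\mathbb Ea'$, such that

$$p\theta^2\le\gamma a^2+(1-\gamma)\mathbb Ea'^2,\tag{11}$$

$$p\sqrt\theta+(1-\gamma)\mathbb E\sqrt{a'}\ge\gamma\sqrt a.\tag{12}$$

For $a=0$ take $\theta=a'=0$. In each remaining case the two conditions on $\mathbb Ea'$ are immediate.

(a) Let $0<a\le9/34$. Take $\theta=a/p$ and $\theta'=\min(1,6a)$. Let $a'=\theta'$ with probability $a/\theta'$, and $a'=0$ otherwise. If $\theta'=6a$, then (11) follows from $1/p\le25/9<\gamma+6(1-\gamma)$. If $\theta'=1$, it reduces to $a\le p^2$, which holds because $625(p^2-a)=(81-256a)(1-a)$. The left side of (12) is at least $\big(\frac35+\frac9{25\sqrt6}\big)\sqrt a\ge\gamma\sqrt a$.

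(b) Let $9/34<a\le9/16$. Take $\theta=1/2$, and let $a'\in\{0,1\}$ have mean $\frac12-\frac89a$. The right side of (11) exceeds the left by $\gamma(a-\frac38)^2$. Inequality (12) follows from $p\ge\frac{24}{25}\sqrt a$.

(c) Let $a>9/16$. Take $a'=0$ and $\theta=\gamma a/p$. Both inequalities follow from $p\ge\gamma$.

Now let $(\bar x,\bar X,\bar v)$ minimize $F$ on $K$. Apply this construction to $a_i=\bar X_{ii}$, independently for each $i$. Choose $\eta_i\in\{\pm1\}$ with $\eta_ic_i=|c_i|$. Let $\tilde x_i=\eta_i\sqrt{\theta_i}$ with probability $p_i$, and $\tilde x_i=0$ otherwise, again independently. Since $\bar v_i\ge a_i$, we can choose a binary $\tilde v_i\ge|\tilde x_i|$ with mean $1-\gamma+\gamma\bar v_i$. Put $x_i'=-\eta_i\sqrt{a_i'}$. We check, term by term, that

$$\mathbb EP(\tilde x,\tilde v)\le\gamma F(\bar x,\bar X,\bar v)+(1-\gamma)\mathbb EP(x',e).\tag{13}$$

The terms linear in $x_i^2$ and $v_i$ agree on the two sides. The terms $-c_ix_i$ satisfy the inequality by (12) and $|\bar x_i|\le\sqrt{a_i}$. The terms $x_i^2x_j^2$ have coefficients $B_{ii}B_{jj}/8\ge0$. For $i=j$ we use (11). For $i\ne j$,

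$$\gamma a_ia_j+(1-\gamma)\mathbb Ea_i'\,\mathbb Ea_j'-\mathbb E\,\tilde x_i^2\tilde x_j^2=\gamma(1-\gamma)(a_i-\mathbb Ea_i')(a_j-\mathbb Ea_j')\ge0.$$

This proves (13). The theorem follows because $(x',e)$ is feasible. ∎

## 7 Examples

### 7.1 Decoupled problems

**Example 1.** Set $n=1$, $A=c=0$, $B=4$, $\alpha=1$ and $f=-1/2$. Then $P=\frac12(2x^2-1)^2+\frac v2$, so $P^*=1/2$ and $U=P_{\max}=1$. By Lemma 1,

$$D=\min_{0\le a\le1}\Big\{\tfrac12(2a-1)^2+\tfrac a2\Big\}=\tfrac7{32}.$$

Thus Theorem 8 holds with equality.

### 7.2 General nonconvex problems

For each $d$ we choose $n$ and unit vectors $u_1,\dots,u_n\in\mathbb R^d$ such that, as $d\to\infty$,

$$\frac1n\sum_iu_iu_i^T=\frac Id,\qquad\frac1n\sum_i\max(\sqrt d\,|u_i^Tz|,\lambda)\le\mathbb E\max(|g|,\lambda)+o(1),\tag{14}$$

uniformly in unit vectors $z$ and $\lambda\in[0,1]$.

Such vectors exist. For $u$ uniform on the sphere, the law of $\sqrt d\,u^Tz$ does not depend on $z$, has second moment $1$, and tends to that of $g$. For fixed $d$ the summands are Lipschitz in $(z,\lambda)$. The law of large numbers on a finite net therefore gives the second condition for a large enough sample. Replacing the sample by all its images under signed coordinate permutations preserves that condition and gives the first.

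Put $T=\frac{\sqrt d}n[u_1\ \cdots\ u_n]$ and $M=TXT^T$. On $K$ we have $|X_{ij}|\le1$, so $z^TMz\le\|T^Tz\|_1^2$. By (14) with $\lambda=0$, there are numbers $\rho_d\to\rho$ such that

$$0\preceq M\preceq\rho_dI\quad\text{on }K.\tag{15}$$

At feasible points, $M$ has rank at most one.

Consider any cover whose cells have at most $r<d$ slabs, and let $C$ be a cell containing $(0,e)$. Let $Q$ be an orthogonal projector of rank $d-r$ that annihilates $Tz_j$ for each slab of $C$. Put $X_{il}=u_i^TQu_l$. Then $z_j^TXz_j=0$ for all $j$, so

$$(0,X,e)\in K_C,\qquad M=Q/d.\tag{16}$$

**Example 2.** Take $(\mathcal P_b)$ with $A=-2T^TT$, $B=0$ and $c=f=0$. Then $U-F=\operatorname{tr}M$. By (15) and (16),

$$U-P^*\le\rho_d,\qquad U-D_{\mathcal C}\ge1-r/d.$$

So covers with $o(d)$ slabs per cell cannot have a constant ratio above $2/\pi$, however many cells they use. The constant in Theorem 7 is sharp.

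**Example 3.** Take $A=-2T^TT$, $c=f=0$ and $\alpha=0$. Use the $m=d^2$ functions $s_{jk}=\sqrt{2/\rho_d}\,M_{jk}$. Then

$$F=-\operatorname{tr}M+\|M\|_F^2/\rho_d.$$

By (15), $U=0$. At a feasible point with $\operatorname{tr}M=q$, we have $P=-q+q^2/\rho_d\ge-\rho_d/4$. By (16),

$$U-D_{\mathcal C}\ge\Big(1-\frac rd\Big)\Big(1-\frac1{d\rho_d}\Big).$$

Taking $r=0$ shows that the constant $\rho/4=1/(2\pi)$ in Theorem 5 is sharp. When $m$ is unrestricted, even covers with $o(d)$ slabs per cell cannot improve it.

**Example 4.** We show that $D$ itself can fail to have ratio $2/\pi$ on $(\mathcal P_b)$. Add one more pair of variables $(x_0,v_0)$, and put

$$a=X_{00},\qquad q=\operatorname{tr}M,\qquad h=\frac1n\sum_{i\ge1}X_{ii}-q.$$

Since $TT^T=I/n$, the function $h$ is given by a positive semidefinite matrix, and $0\le h\le1$ on $K$. Define

$$V=a(1-a)+\tfrac1{16}h(1-h)+\tfrac12a(1-h)+0.43(1-v_0)+100q.$$

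This is an affine function minus $(a+h/4)^2$. It is nonnegative on $K$ and vanishes at $[0,e]$. Hence $V=U-F$ for an instance of $(\mathcal P_b)$ with $s=\sqrt2\,(a+h/4)$. Take the point (16) with $Q=I$, and extend it block diagonally by $a=v_0=1/2$. This gives $U-D\ge100.715$, so

$$\rho(U-D)>100\rho+0.455.$$

Now take a feasible point, and put $\vartheta=1-\frac1n\sum_{i\ge1}x_i^2$, so that $1-h=q+\vartheta$. For $|t|\le1$ and $\lambda\ge0$ we have

$$\zeta t+\tfrac\lambda2(1-t^2)\le|\zeta||t|+\lambda(1-|t|)\le\max(|\zeta|,\lambda).$$

Choose a unit vector $z$ with $z^TTx=\sqrt q$. Average this inequality over $i$, with $\zeta=\sqrt d\,u_i^Tz$ and $t=x_i$. By (14) and $\mathbb E(\lambda-|g|)^+\le\lambda^2/2$,

$$\sqrt q+\lambda\vartheta/2\le\sqrt\rho+\lambda^2/2+o(1).$$

Taking $\lambda=\vartheta/2$ gives $\sqrt q\le\sqrt\rho-\vartheta^2/8+o(1)$, and hence $q\le\rho-\vartheta^2/11+o(1)$.

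If $v_0=0$, then $a=0$ and $V\le100\rho+0.446+o(1)$. If $v_0=1$, maximizing over $a$ gives

$$V\le100q+\tfrac14+\tfrac5{16}(q+\vartheta)\le100\rho+\tfrac14+\tfrac5{16}(\rho+\vartheta)-9\vartheta^2+o(1)\le100\rho+0.452+o(1).$$

Thus $U-P^*<\rho(U-D)$ for large $d$. For small $\varepsilon$, the bound of Theorem 7 is therefore strictly better in the worst case than the dual of [1].

## 8 Conclusions and further work

The criterion of Jin and Gao gives zero duality gap when a suitable critical point exists. We have bounded the gap for all instances. The sharp ratio of the canonical dual is $1/(2\pi)$ on $(\mathcal P)$ and $16/25$ on decoupled instances of $(\mathcal P_b)$. For fixed $m$, a bounded number of canonical dual problems comes arbitrarily close to the optimal ratio $2/\pi$.

Two questions remain open. The exact worst-case ratio of the single dual $D$ on $(\mathcal P_b)$ is not determined here: it is at least $32/(25\pi)$ and strictly less than $2/\pi$. Also, the bound $N(m,\varepsilon)$ counts exactly solved convex subproblems and is far too large for computation, and we do not know its true order.
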